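# On the removal of the two-norm discrepancy for shape functionals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Second derivatives of domain and boundary integrals are coercive at best in $L^2$ and $H^1$, whereas differentiability holds in stronger norms. We determine how far this can be repaired by a nonlinear parametrization that does not depend on the data. Near a smooth starshaped domain in $\mathbb R^N$, we parametrize starshaped domains by a ball of $L^2$ so that all domain integrals with smooth data become $C^{2,\alpha}$, for any given $\alpha<\min\{1,4/(N+1)\}$. If boundary integrals are included, the same holds on $H^1$ for $\alpha<\min\{1,4/(N-1)\}$. Neither threshold can be exceeded by a Banach space parametrization that contains the smooth deformations and has a coercive second derivative. Lipschitz continuous second derivatives are attainable only for the second class in the plane.

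**Keywords:** optimal shape design, second derivatives, two-norm discrepancy, Hardy inequality.

## 1. Introduction

Eppler (2000) compared several descriptions of boundary variation for the functionals

$$J(\Omega)=\int_\Omega h\,dz+\int_{\partial\Omega}g\,dS. \tag{1}$$

Polar coordinates embed the problem into a Banach space, in which $J$ is twice Fréchet-differentiable. As he points out, coercivity cannot hold in this space. It holds at best in $L^2$ if $g=0$, and in $H^1$ otherwise. His sufficient conditions therefore rest on separate estimates of the remainder.

This two-norm discrepancy is familiar from optimal control (Ioffe, 1979). In shape optimization it has been treated by refined remainder estimates, see Dambrine and Pierre (2000), Eppler, Harbrecht and Schneider (2007), and the general framework of Dambrine and Lamboley (2019). It also affects algorithms. Dambrine, Geiersbach and Harbrecht (2024) explain why it prevents the usual rate estimates for a stochastic gradient method, and the shape Newton theory of Schulz (2014) assumes a Hessian that is invertible and Lipschitz continuous in a single norm.

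In these papers the description of the domains is given in advance. We ask whether some other description removes the discrepancy. Like polar coordinates, it must serve all data $h,g$ at once, so that objectives, constraints and Lagrangians can be treated together. I know of no earlier result on this question. We show that the discrepancy can be removed in every dimension, but only up to a critical Hölder exponent of the second derivative, which we compute.

The construction extends the second order Taylor polynomials in the manner of Whitney (1934). It then realizes the extension by oscillating boundaries, in the spirit of Young (1969). For plane curves we use the complex square root representation of Younes, Michor, Shah and Mumford (2008). The critical exponent enters through the amount by which a Taylor polynomial can fall below the values of $J$ on actual domains.

## 2. Domain perturbations and the main results

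Let $N\ge2$, $d=N-1$, and let $S$ be the unit sphere. For $r>0$ on $S$ put $\Omega_r=\{tx:x\in S,\ 0\le t<r(x)\}$ and $J(r)=J(\Omega_r)$. Fix a positive $r_0\in C^\infty(S)$, with domain $\Omega_0$ and boundary $\Gamma_0$, and an open ball $D\supset\bar\Omega_0$ of radius $R_D$ about the origin. Let $\mathcal F_1$ be the class of all functionals (1) with $h,g\in C^\infty(\bar D)$, and $\mathcal F_0$ the subclass with $g=0$.

A *parametrization* is a map $\Phi$ from a ball $U$ about $0$ in a Banach space $X$ to Lipschitz domains in $D$, with the following property. For each smooth family $r_t$ starting at $r_0$ there is a curve $u(t)$ such that, for small $t$,

$$\Phi(u(t))=\Omega_{r_t},\qquad u(t)=tv+O(t^2)\ \text{ for some }v\in X. \tag{2}$$

It is *of class $C^{2,\alpha}$ for $\mathcal F_s$* if $J\circ\Phi\in C^{2,\alpha}(U)$ for all $J\in\mathcal F_s$. It is a *one-norm* parametrization if, for at least one $J\in\mathcal F_s$, the point $0$ is critical for $J\circ\Phi$ and $(J\circ\Phi)''(0)$ is coercive on $X$. For $s\in\{0,1\}$ put

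$$\alpha^*=\min\Big\{1,\ \frac4{N+1-2s}\Big\}.$$

**THEOREM 1** *Let $0<\alpha<\alpha^*$. There are a ball $U\subset H^s(S)$ and a map $\mathcal R:U\to C^2(S)$ such that $\Phi(u)=\Omega_{\mathcal R(u)}$ is a one-norm parametrization of class $C^{2,\alpha}$ for $\mathcal F_s$, with $v=\partial_tr_t|_{t=0}$ in (2). Moreover:*

*(a) If $(N,s)\ne(2,1)$, then $\mathcal R(u)=r_0+u$ on a ball of $H^{s+M}(S)$, for some $M=M(N,\alpha)$.*

*(b) If $(N,s)=(2,1)$, then all $J\circ\Phi$ are of class $C^3$. Every $r$ near $r_0$ in $C^4$ equals some $\mathcal R(u)$, where $u\to0$ as $r\to r_0$.*

**THEOREM 2** *Suppose that some Banach space carries a one-norm parametrization of class $C^{2,\alpha}$ for $\mathcal F_s$, where $0<\alpha\le1$. Then $\alpha\le\alpha^*$. Moreover, $\alpha<1$ unless $(N,s)=(2,1)$.*

REMARK 1 If $J'(r_0)=0$, the formula for $v$ and the density of smooth functions give $(J\circ\Phi)'(0)=0$ and $(J\circ\Phi)''(0)=J''(r_0)$. So in Theorem 1 the usual $H^s$-coercivity becomes coercivity in the space of differentiation. This also yields the one-norm property: take $J=\mu_0(1)+s\mu_1(1)$ in the notation of Section 5.

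REMARK 2 For $N=2,3$ the theorems decide every $\alpha\in(0,1]$. In higher dimensions the endpoint $\alpha=\alpha^*<1$ is left open. The map $\mathcal R$ is nonlocal, and we do not claim that it is injective or suitable for computation. The neighbourhoods in (a) and (b) are smaller than those in Eppler's optimality theorems.

## 3. Second derivatives on the coercivity space

We first extend the functionals from a set of smooth perturbations to a ball of $X=H^s(S)$, without regard to domains. Let $A=(1-\Delta)^{1/2}$ and $\|u\|_Y=\|A^Mu\|_X$, with $M$ large. Let $P_j$ be the spectral projection of $A^M$ for $[1,2^j]$, and set

$$|u|_j^2=\|P_ju\|_Y^2+4^j\|u-P_ju\|_X^2 .$$

These norms increase to $\|u\|_Y\in[0,\infty]$, and $|u|_j\le2^j\|u\|_X$.

Fix a small $\eta>0$, and put $K=\{\|u\|_Y\le\eta\}$ and $\eta_j=\eta(1+1/j)$. Choose smooth cutoffs $\varphi_j:X\to[0,1]$, equal to $1$ for $|u|_j\le\eta_{j+1}$ and to $0$ for $|u|_j\ge\eta_j$, with $\|\varphi_j^{(l)}\|\le C_l(j^22^j)^l$. Let $U=\{\|u\|_X<\eta2^{-j_0}\}$. We shall increase $j_0$ finitely often, independently of the data.

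The functions $\chi_j=\varphi_j-\varphi_{j+1}$, $j\ge j_0$, vanish on $K$ and form a locally finite partition of unity on $U\setminus K$. At each point at most two consecutive ones are nonzero. We call $\{\chi_j>0\}$ the $j$-th *layer* and put $\delta(u)=\sum2^{-j}\chi_j(u)$.

Let $\beta_0=2+\alpha$, except in Section 4.3, where $\beta_0=3$. A smooth function $F$ on $U\setminus K$ is called

- *tame*, if $\|F^{(l)}\|\le C_{l,\epsilon}\delta^{-l-\epsilon}$ for all $l\ge0$ and $\epsilon>0$;
- *negligible*, if $\|F^{(l)}\|\le C\delta^{\beta-l}$ for $0\le l\le4$ and some $\beta>\beta_0$.

**LEMMA 1** *A negligible function, extended by zero, belongs to $C^{2,\alpha}(U)$, and to $C^3(U)$ if $\beta_0=3$. A tame function with $|F|\le C\delta^\beta$, $\beta>\beta_0$, is negligible after halving $U$.*

*Proof.* The norm of $\chi_jF$ in the stated space is $O(j^82^{-j(\beta-\beta_0)})$, so $\sum\chi_jF$ converges there. For the second assertion, note that $\delta$ changes by a bounded factor along segments of length $L=c_\epsilon\delta^{1+\epsilon}$. On such segments apply

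$$|F^{(l)}|\le C\big(L^{-l}\sup|F|+L^{n-l}\sup|F^{(n)}|\big),$$

with $\epsilon$ small and then $n$ large. ■

Fix a compact interval $I\subset(0,R_D)$ containing the range of $r_0$ in its interior. For $J\in\mathcal F_s$ put

$$T(p;w)=J(p)+J'(p)w+\tfrac12J''(p)[w,w],\qquad T_j(u)=T(r_0+P_ju;\,u-P_ju).$$

Define $\tilde J=\sum\chi_jT_j$ on $U\setminus K$, and $\tilde J(u)=J(r_0+u)$ on $U\cap K$.

**LEMMA 2** *If $d/M<1-\alpha$, then $\tilde J\in C^{2,\alpha}(U)$. Moreover, $\tilde J$ is tame, and for $l\le4$ the constants are bounded by multiples of the $C^6$-norm of the data.*

*Proof.* For $p$ near $r_0$ in $C^s$ and $l\ge2$,

$$|J^{(l)}(p)[w_1,\dots,w_l]|\le C\|w_1\|_X\|w_2\|_X\prod_{i\ge3}\|w_i\|_{C^s}.$$

Together with $\|P_ju\|_{C^s}\le C|u|_j$, this gives tameness. On all of $U$ we have $\tilde J=T_{j_0}+\sum_{j>j_0}\varphi_j(T_j-T_{j-1})$. Let $p_t$ join $r_0+P_{j-1}u$ linearly to $r_0+P_ju$, and let $w_t=r_0+u-p_t$. Then

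$$\frac{\partial}{\partial t}T(p_t;w_t)=\tfrac12J'''(p_t)[(P_j-P_{j-1})u,w_t,w_t]. \tag{3}$$

Here $\|w_t\|_X\le C2^{-j}|u|_j$ and $\|(P_j-P_{j-1})u\|_{C^s}\le C2^{-j(1-d/M)}|u|_j$. Hence the $l$-th derivative of the $j$-th term is $O(j^{2l}2^{-j(3-d/M-l)})$, and the series converges in $C^{2,\alpha}$. ■

To prove Theorem 1(a), it remains to find $\mathcal R$ on $U\setminus K$ such that $J\circ\mathcal R-\tilde J$ is negligible for every $J$. The next lemma reduces this to a one-sided inequality involving no derivatives in $u$.

We identify $Z=S\times I$ with a shell in $D$. Polynomials $f$ of degree at most $n$ in $(x,t)$ satisfy the Markov and Nikolskii inequalities on $Z$,

$$\|f\|_{C^k}\le Cn^{2k}\|f\|_\infty,\qquad \|f\|_\infty\le Cn^{2N}\|f\|_{L^1}.$$

By Jackson's theorem they approximate each smooth function in $C^k$ faster than any power of $1/n$ (see DeVore and Lorentz, 1993, for the one-dimensional statements from which these follow).

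**LEMMA 3** *Let $\mathcal A$ be a bounded set of measures on $Z$, and put $\underline\nu(f)=\inf_{\nu\in\mathcal A}\nu(f)$. Assume that there are a measure $\nu_*$ and constants $c,\kappa>0$ with*

$$\nu_*(f)-\underline\nu(f)\ge cn^{-\kappa}\|f\|_\infty\quad\text{for polynomials of degree at most }n. \tag{4}$$

*Let $\Lambda_u$, $u\in U\setminus K$, be linear forms on $C^\infty(Z)$. Assume that $\Lambda_u(f)$ is tame, with constants $O(\|f\|_{C^k})$ for $l\le4$, and that for some $\beta>\beta_0$*

$$\Lambda_u(f)\ge\underline\nu(f)-C\delta^\beta\|f\|_{C^k}. \tag{5}$$

*Then, for large $j_0$, there are $\nu_i\in\mathcal A$ and smooth weights $\theta_i(u)\ge0$, $i\geq1$, with sum $1$, such that $\sum\theta_i\nu_i(f)-\Lambda_u(f)$ is negligible for every smooth $f$. Each $\theta_i$ vanishes outside an assigned layer and has bounded derivatives up to order four. Each layer is assigned finitely many indices.*

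*Proof.* Take $\beta_0<\beta'<\beta$ and $0<\epsilon<(\beta-\beta')/(\kappa+2k)$. Let $V_j\subset L^2(Z)$ consist of the polynomials of degree at most $2^{\epsilon j}$. On the $j$-th layer put

$$\Lambda^j_u=(1-2^{-\beta'j})\Lambda_u+2^{-\beta'j}\nu_*.$$

For large $j$, (4) and (5) give $\Lambda_u^j(f)\ge\underline\nu(f)+3\cdot2^{-\beta j}\|f\|_{L^2}$ on $V_j$. Choose a finite $2^{-\beta j}$-net $\mathcal A_j\subset\mathcal A$ for the norm of $V_j^*$. By separation, its convex hull in $V_j^*$ contains the ball of radius $2\cdot2^{-\beta j}$ about $\Lambda_u^j$.

Choose Borel barycentric coordinates on this polytope. Convolve them with an even product mollifier of width $2^{-\beta j}/\dim V_j$, which preserves affine functions. Evaluation at $\Lambda_u^j$ yields a convex combination $\nu^j_u$ of $\mathcal A_j$ that agrees with $\Lambda_u^j$ on $V_j$. Since $\dim V_j\le2^{Cj}$, the derivatives of its weights up to order four are at most $2^{Cj}$ in $\ell^1$. If $f_j\in V_j$ is the Jackson approximation of $f$, then

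$$(\nu_u^j-\Lambda_u)(f)=(\nu_u^j-\Lambda_u^j)(f-f_j)+2^{-\beta'j}(\nu_*-\Lambda_u)(f).$$

The first term and its derivatives up to order four decay faster than any power of $2^{-j}$. The second is $2^{-\beta'j}$ times a tame function. Thus $\sum\chi_j\nu^j_u$ is the required combination. ■

We shall also use the inequality of Glaeser (1963): if $G\ge0$ has bounded second derivatives, then $\sqrt G$ is Lipschitz continuous. On $S$ the constant depends only on $\|\nabla^2G\|_\infty$. On a fixed compact part of the interior of $Z$ it depends only on $\|G\|_{C^2}$.

## 4. Parametrizations for shape functionals

### 4.1. Volume functionals

Let $s=0$, $f(x,t)=t^dh(tx)$ and $H(x,t)=\int_{\min I}^tf(x,t')\,dt'$. Dropping a constant, we have $J(r)=\int_SH(x,r(x))\,dx$.

**LEMMA 4** *For $0<\alpha'<\min\{1,4/(d+2)\}$ there is $k$ with the following property. Let $\|H\|_{C^{k+2}}\le1$, and let $p$ be bounded in $C^k$, with values in a fixed compact part of the interior of $I$. Then, uniformly for small $\sigma$ and $\|w\|_2\le\sigma$,*

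$$T(p;w)\ge\int_S\min_{t\in I}H(x,t)\,dx-C\sigma^{2+\alpha'}.$$

*Proof.* Put $\tau=\sigma^{\alpha'}$. Taylor's formula gives

$$H(x,p+\rho)\le H(x,p)+a\rho+\tfrac12b\rho^2+c\rho^3+C\rho^4 .$$

Let $\lambda$ be the least number $\ge\tau+\max\{0,-\min b\}$ for which $W=b+\lambda$ and $v=-a/W$ satisfy $\|v\|_2\le\sigma$. Completing the square, we get for every uniformly small measurable $\rho$

$$J(p+\rho)-T(p;w)\le\int_SE+\frac\lambda2\big(\sigma^2-\|\rho\|_2^2\big),\qquad E=\tfrac12W(\rho-v)^2+c\rho^3+C\rho^4. \tag{6}$$

We must choose $\rho$ so that the right-hand side is at most $C\tau\sigma^2$.

First we bound $v$ pointwise. Let $\omega=\min\{1,\sqrt W\}\ge\sqrt\tau$. By Glaeser's inequality, $W$ is comparable to $W(x)$ on the ball $B$ of radius $l=\sigma^\epsilon\omega(x)$ about $x$. Comparing $a$ with its Taylor polynomial gives $|a(x)|\le C(l^{-d/2}\|a\|_{L^2(B)}+l^k)$. If $\epsilon k\ge2$, it follows that

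$$\omega|v|\le C\sigma^{1-\epsilon d/2}\omega^{1-d/2}\le C\sigma^{1-\epsilon d/2}\max\{1,\tau^{(2-d)/4}\}\le\tau .$$

The last step holds for small $\epsilon$ and $\sigma$, by the assumption on $\alpha'$. In particular, $|v|\le\sqrt\tau\le\omega$.

Let $L$ be a large constant. Where $|c|\le L\omega$, take $\rho=v$, so that $E\le C\tau v^2$. Elsewhere $\omega=\sqrt W$ is small, and we take $\rho=-\omega\operatorname{sgn}c$. Then $E\le(2-L+C)\omega^4\le0$. In both cases $|\rho|\ge|v|$. This suffices if $\|v\|_2=\sigma$ or $\lambda=\tau$.

In the remaining case $\min W=\tau$. Take a ball of measure $\sigma^2/\tau$ about a minimum point. Its radius is $O(\sqrt\tau)$, because $\sigma^2\le\tau^{1+d/2}$. Hence $W\le C\tau$ there. On this ball redefine $\rho=\pm\sqrt\tau$, with $c\rho^3\le0$. Then $\|\rho\|_2\ge\sigma$, and the ball contributes at most $C\tau\sigma^2$ to $\int E$. ■

*Proof of Theorem 1 for $s=0$.* Let $\mathcal A$ consist of the measures $f\mapsto J(r)$ with $r\in C^\infty(S,I)$. Then $\underline\nu(f)=\int_S\min_tH$. Let $\nu_*$ be their average over constant $r\in I$. If $\bar H$ is the mean of $H$ over $I$, then

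$$\nu_*(f)-\underline\nu(f)=\int_S(\bar H-\min_tH)\ge c\|H-\bar H\|_{L^1(Z)}.$$

The polynomial inequalities, applied to $H-\bar H$, give (4). Lemma 4, with $\alpha'>\alpha$ and $M$ large, gives (5) for $\Lambda_u(f)=\tilde J(u)$. So there are smooth $r^i$ such that $\sum_{i\ge1}\theta_iJ(r^i)-\tilde J$ is negligible.

We combine these domains into one. Put $\theta_0=\delta^4$, $\Sigma_i=\theta_0+\dots+\theta_i$ and $t_i=\theta_i/\Sigma_i$, so that $\sup t_i<1$ for $i\geq1$. If $i$ is assigned to the $j$-th layer, let $\zeta_i=\chi_{j-1}+\chi_j+\chi_{j+1}$. Starting from $\rho_0=r_0$, define

$$\rho_i=\rho_{i-1}+\zeta_i\,(r^i-\rho_{i-1})\,\Theta(t_i,\lambda x_1).$$

Here $\Theta(t,\xi)=\psi(\xi/\epsilon)-\psi((\xi-\epsilon-t)/\epsilon)$ for $0\le\xi\le1$, extended periodically, and $\psi$ is a smooth step rising from $0$ to $1$ on $[0,1]$.

The function $\rho_i$ depends on $u$ only through finitely many bounded scalars. As $\lambda\to\infty$, the Riemann–Lebesgue lemma replaces the integrand of $J(\rho_i)$ by its mean over $\xi$. The convergence holds in $C^4$ with respect to these scalars, uniformly for $\|H\|_{C^5}\le1$. Since $\zeta_i=1$ where $t_i\ne0$, the limit is $(1-t_i)J(\rho_{i-1})+t_iJ(r^i)$, plus $\epsilon$ times a function independent of $\epsilon$.

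Choosing $\epsilon$ and then $\lambda$, we can therefore make

$$e_i=\Sigma_iJ(\rho_i)-\Sigma_{i-1}J(\rho_{i-1})-\theta_iJ(r^i)$$

satisfy $\|e_i\|_{C^4}\le2^{-i-4j}\|H\|_{C^5}$. It vanishes where $\zeta_i=0$. Locally in $u$ the sequence $\rho_i$ is eventually constant, and its limit $\mathcal R$ satisfies

$$(1+\delta^4)\,J\circ\mathcal R=\delta^4J(r_0)+\sum_{i\ge1}\theta_iJ(r^i)+\sum_{i\ge1}e_i .$$

Thus $J\circ\mathcal R-\tilde J$ is negligible. Put $\mathcal R(u)=r_0+u$ on $K$, and apply Lemmas 1 and 2. ■

### 4.2. Boundary functionals

Let $s=1$ and $N\ge3$. Rapid switching between two domains now creates too much area. Instead we smooth the perturbation and then restore the area that was lost.

Choose a real $n>\max\{d,4\}$ and $\alpha'$ with $\alpha<\alpha'<4/n$, and an integer $q\ge n$. On $U\setminus K$ put

$$p=r_0+\sum\chi_jP_ju,\quad w=r_0+u-p,\quad\tau=\delta^{\alpha'},\quad m=(1-\tau\Delta)^{-q}w,\quad\rho=p+m .$$

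We have $\|w\|_{H^1}\le C\delta$, and $\varepsilon:=\delta\tau^{-n/4}\to0$ as $\delta\to0$. The embeddings $H^{n/2}\subset C^0$ and $H^{n/2-2}\subset L^{n/2}$ give

$$\|m\|_{C^1}\le C\varepsilon,\qquad\|m\|_{W^{1,n/2}}\le C\varepsilon\tau. \tag{7}$$

The operators $\tau^l\partial_\tau^l(1-\tau\Delta)^{-q}$ have the same smoothing bounds. Hence $\rho$ is tame with values in $C^1$, and $J(\rho)$ is tame. On each layer, $\rho$ and its $u$-derivatives are bounded in $C^2(S)$.

**LEMMA 5** *For large $M,k,j_0$ there is $\beta>2+\alpha$ such that, whenever $g\ge0$ on $Z$,*

$$\tilde J(u)\ge J(\rho)-C\delta^\beta\big(\|h\|_{C^k}+\|g\|_{C^k}\big).$$

*Proof.* Normalize the data. We represent $\nabla$ by the rotation fields $x_a\partial_b-x_b\partial_a$, $a<b$. These are skew-adjoint, commute with $\Delta$, and their squares sum to $\Delta$. With $G(x,t)=t^{d-1}g(tx)$ and up to a constant,

$$J(r)=\int_SH(x,r)+G(x,r)\sqrt{r^2+|\nabla r|^2}\,dx.$$

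By (3), $\tilde J(u)=T(p;w)+O(\delta^{3-d/M})$. We compare $T(p;w)$ with $T(p;m)$, and then $T(p;m)$ with $J(p+m)$.

*Linear term.* We have $J'(p)(w-m)=\int a(w-m)$, with $a$ bounded in $H^{M-1}$. If $j$ is the least index with $\chi_j(u)>0$, then $P_j(w-m)=0$. Consequently,

$$|J'(p)(w-m)|\le\|a-P_ja\|_{H^1}\|w-m\|_{H^{-1}}\le C\tau\delta^{2-2/M}.$$

*Quadratic term.* Put $G_p=G(\cdot,p)$. After integration by parts,

$$Q(w):=J''(p)[w,w]=\int B[\nabla w,\nabla w]+bw^2,$$

where $B\ge cG_p\,\mathrm{Id}$, and $B,b$ are bounded in $C^2$. For vector functions $F$,

$$-2\int B[F,\Delta F]=2\int B[\nabla F,\nabla F]-\int(\Delta B)[F,F].$$

Let $w=w_1-\tau\Delta w_1$. Take $F=\nabla w_1$ and discard the nonnegative term $\tau^2\int B[\Delta F,\Delta F]$. The term with $b$ changes by $-\tau\int b(w+w_1)\Delta w_1=O(\tau\delta^2)$. Repeating this step $q$ times, we obtain

$$Q(w)\ge Q(m)+c\tau\mathcal E-C\tau\delta^2,\qquad\mathcal E=\int G_p|\nabla^2m|^2. \tag{8}$$

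*Remainder.* Let $e=|m|+|\nabla m|\le1$. Between $p$ and $p+m$, Glaeser's inequality gives $|\partial_tG|^2\le CG\le C(G_p+m^2)$. So the third derivative of the integrand in the direction $m$ is bounded by

$$C\big(Ge^3+|\partial_tG||m|e^2+m^2e\big)\le C\big(G_p|\nabla m|^2+m^2\big)e.$$

Also $\|\sqrt{G_p}\,\nabla m\|_{H^1}^2\le C(\mathcal E+\delta^2)$. Hölder's inequality, the embedding $H^1\subset L^{2n/(n-2)}$ and (7) yield

$$|J(p+m)-T(p;m)|\le C(\mathcal E+\delta^2)\|e\|_{n/2}\le C\varepsilon\tau(\mathcal E+\delta^2).$$

The term with $\mathcal E$ is absorbed by (8). The assertion follows with $\beta=2+\alpha'-2/M$. ■

The next lemma is valid for all $N\ge2$. A *small error* means one that can be made arbitrarily small in $C^4(U)$, uniformly for data bounded in $C^5$.

**LEMMA 6** *Let $\zeta\in[0,1]$ and $\theta\ge0$ be functions of $u$ with bounded derivatives up to order four, and let $\zeta=1$ where $\theta\ne0$. On $\operatorname{supp}\zeta$, let $\rho(u)\in C^2(S)$ have such bounds too, and values in a compact part of $(0,R_D)$. One can modify $\rho$ in an arbitrarily small neighbourhood of $x_0\in S$, only where $\zeta\ne0$ and preserving these properties, in either of two ways.*

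*(i) Up to a small error, $J$ increases by $\theta(u)\,g(\rho(u,x_0)x_0)$.*

*(ii) Let $N\ge3$ and $t\in(0,R_D)$, and suppose that $t-\rho$ has one sign and is bounded away from zero near $x_0$. Then $\rho$ becomes equal to $t$ near $x_0$ wherever $\zeta=1$, and $J$ changes by a small error.*

*Proof.* For unit vectors $e$, the function

$$\Psi(a,\xi,\kappa)=\sqrt{a^2+|\xi+\kappa^5e|^2}-\kappa^5$$

is bounded, with all derivatives, for $\kappa\ge0$, bounded $\xi$, and $a$ in a compact part of $(0,\infty)$. Indeed, for large $\kappa$ it is a smooth function of $(a,\xi,\kappa^{-5})$.

(i) Put $\lambda=\zeta\big((\theta+\epsilon)\rho(u,x_0)^{1-d}\big)^{1/5}$. Replace $\rho$ by $\hat\rho=\rho+\lambda^5f$, where $f$ is smooth, supported in a small ball $B$ about $x_0$, and $\int|\nabla f|=1$. By oscillation, $\|f\|_\infty$ can be arbitrarily small.

The new square root in $J$ equals $\lambda^5|\nabla f|+\Psi(\hat\rho,\nabla\rho,\lambda|\nabla f|^{1/5})$. Up to order four, the $u$-derivatives of the second term are $O(1+|\nabla f|^{4/5})$. Their integrals over $B$ are therefore $O(|B|^{1/5})$. The first term contributes $\lambda^5\int G(x,\hat\rho)|\nabla f|$, which tends in $C^4$ to $(\theta+\epsilon\zeta^5)g(\rho(u,x_0)x_0)$ as $B$ and $\|f\|_\infty$ shrink. All other changes are $O(|B|)$. Choose $\epsilon$ first, and then $f$.

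(ii) Replace $\rho$ by $\rho+\zeta^5(t-\rho)\psi_\epsilon$, where $\psi_\epsilon$ is a cutoff at scale $\epsilon$ about $x_0$. Use $\Psi$ with $\kappa=\zeta(|t-\rho||\nabla\psi_\epsilon|)^{1/5}$. The integrand and its $u$-derivatives up to order four are $O(1/\epsilon)$ on a set of measure $O(\epsilon^d)$, and $d\ge2$. ■

*Proof of Theorem 1 for $s=1$, $N\ge3$.* For $g=0$, apply Lemma 5 to $\pm h$. By Lemma 1, $\tilde J-J(\rho)$ is then negligible.

For $h=0$, put $\Lambda_u(g)=\tilde J(u)-J(\rho)$. Let $\mathcal A$ consist of $0$ and the Dirac measures on $Z$, so that $\underline\nu(g)=\min\{0,\min g\}$. If $\nu_*$ is half the normalized volume measure, then $\nu_*(g)-\underline\nu(g)\ge\nu_*(|g|)$, which gives (4). Since $\Lambda_u(1)\le1$ for small $\delta$, Lemma 5 applied to $g-\underline\nu(g)$ gives (5). By Lemma 3 there are points $t_ix_i$ of the shell such that

$$\tilde J-J(\rho)-\sum\theta_i\,g(t_ix_i)$$

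is negligible for all $J\in\mathcal F_1$.

Treat the indices successively. If $i$ is assigned to the $j$-th layer, use Lemma 6 three times at $x_i$, with the cutoffs $\sum_{|l-j|\le a}\chi_l$ for $a=3,2,1$. First, by (ii), raise the boundary to a level in $(\max I,R_D)$ above all its present values. Next, by (ii), lower it to $t_i$ on a smaller ball. Finally, by (i), add $\theta_ig(t_ix_i)$. Keep the errors below $2^{-i-4j}$.

Locally only finitely many steps are active. The resulting $\mathcal R$ makes $J\circ\mathcal R-\tilde J$ negligible, and we conclude as in Section 4.1. ■

### 4.3. Boundary functionals in the plane

*Proof of Theorem 1(b).* Write $\gamma_r(t)=r(t)e^{it}$ and $\gamma_0=\gamma_{r_0}$. Let $E=\operatorname{span}\{\operatorname{Re}\gamma_0',\operatorname{Im}\gamma_0'\}$. For small $u=(a,c,v)\in\mathbb R^2\times L^2(S)$ define a curve by

$$\gamma(0)=\gamma_0(0)+a,\qquad\gamma'=\gamma_0'\,\big(1+c+i(v+e)\big)^2. \tag{9}$$

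Here $e=e(c,v)\in E$ is chosen so that the curve closes. The implicit function theorem applies, since $e\mapsto\int\gamma_0'e$ maps $E$ bijectively onto $\mathbb C$.

Both $\gamma'$ and $|\gamma'|$ are quadratic in $(c,v+e)$. Hence $f=(|\gamma'|,\gamma')\in L^1$ and $\gamma\in C^0$ depend smoothly on $u$. Let $G=(g,\omega)$ with $\operatorname{curl}\omega=h$. Then $\tilde J(u)=\int G(\gamma)\cdot f\,dt$ is smooth.

Use the layers of Section 3 with $M=2$, letting $A$ act as the identity on $\mathbb R^2$. For $u\in K$, the curve is $C^2$ and bounds a starshaped domain. This defines $\mathcal R(u)$, and $J(\mathcal R(u))=\tilde J(u)$. For other $u$ the curve may intersect itself and has to be replaced.

*Replacement of the curve.* On $U\setminus K$ we can write

$$f=f_0+f_1+f_2,\qquad\|f_0\|_{W^{1,\infty}}\le C,\quad\|f_1\|_2\le C\delta,\quad\|f_2\|_1\le C\delta^2. \tag{10}$$

Let a bar denote convolution with an even nonnegative mollifier of width $\ell=\delta^{7/4}$. Then $\|\bar f_1+\bar f_2\|_\infty\le C\delta^{1/8}$. So $\bar\gamma$ is $C^1$-close to $\gamma_0$ and has a radial function $\rho$. With $V=\overline{|\gamma'|}-|\bar\gamma'|\ge0$,

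$$J(\rho)+\int g(\bar\gamma)V\,dt=\int G(\bar\gamma)\cdot\bar f\,dt. \tag{11}$$

The right-hand side is tame, because $\ell^l\partial_\ell^l$ of the mollifier is bounded in $L^1$.

We have $\bar F-F=k*F'$, where $k$ is odd, $|k|\le1$ and $\operatorname{supp}k\subset[-\ell,\ell]$. As $\delta^2\le\ell$, this gives $\|\bar\gamma-\gamma\|_\infty\le C\ell$. For any two functions $f,\hat f$ of type (10), it also gives

$$\Big|\int f\,(k*\hat f)\Big|\le C\big(\ell^2+\ell\delta^2+\ell^{1/2}\delta^3+\delta^4\big)\le C\ell^2 .$$

Type (10) is preserved by mollification. It is also preserved by multiplication with smooth functions of $\gamma$, since $\gamma=\bar\gamma+O(\delta)$. Therefore (11) differs from $\tilde J$ by

$$\int\big(DG(\gamma)(k*\gamma')\big)\cdot\bar f+\int\big(k*(DG(\gamma)\gamma')\big)\cdot f+O(\ell^2)=O(\delta^{7/2}).$$

By Lemma 1 the difference is negligible for $\beta_0=3$.

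On each layer, $\bar\gamma$ and $V$ have bounded derivatives in $(u,t)$. Write $\chi_j\int g(\bar\gamma)V\,dt$ as an integral over the polar angle, and approximate it in $C^4(U)$ by a Riemann sum, taking all nodes distinct. Add the terms of these sums by Lemma 6(i), using disjoint balls for modifications that can be active together. Keep the total error for the $j$-th layer below $2^{-4j}$. The resulting $\mathcal R$ makes $J\circ\mathcal R-\tilde J$ negligible, so $J\circ\mathcal R\in C^3$.

*Smooth deformations.* Restrict $u$ to $X=\mathbb R^2\times E^\perp$. For $r$ near $r_0$ in $C^4$, solve

$$\phi'=(1+c)^2\Big(\operatorname{Re}\sqrt{\gamma_r'(\phi)/\gamma_0'(t)}\Big)^{-2},\qquad\phi(0)=0.$$

At $r=r_0$, $c=0$ we have $\phi=t$ and $\partial_c\phi(2\pi)=2|\Gamma_0|/|\gamma_0'(0)|\ne0$. So $c$ can be chosen to make $\phi(2\pi)=2\pi$. By periodicity of the equation, $\phi$ is then a diffeomorphism of the circle. The curve $\gamma_r\circ\phi$ has the form (9) with $u\in X\cap K$, and $u\to0$ as $r\to r_0$. Smooth families give smooth curves $u$, which proves (2).

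Finally, write the linearization of (9) at $0$ as $\dot\gamma=(\xi+i\nu)\gamma_0'/|\gamma_0'|$. With arclength $\sigma$ and curvature $\kappa$, it reads

$$\partial_\sigma\xi-\kappa\nu=2c,\qquad\partial_\sigma\nu+\kappa\xi=2v,\qquad\dot\gamma(0)=a\in\mathbb R.$$

Given $\nu\in H^1$, periodicity determines $c$. The last condition determines $a$ and $\xi(0)$, because rays are transversal to $\Gamma_0$. Then $\xi$ and $v\in E^\perp$ follow. As $\nu$ is a smooth nonvanishing multiple of the radial velocity, this identifies $X$ with $H^1(S)$ as required. ■

## 5. Bounds for the Hölder exponent

We now prove Theorem 2. Let $y\in C^\infty(\bar D)$ equal the signed distance near $\Gamma_0$, be negative in $\Omega_0$ and positive outside $\bar\Omega_0$, and satisfy $|\nabla y|\le1$. A domain $\Omega$ with outer normal $\vec n$ defines two nonnegative measures,

$$\mu_0=(1_\Omega-1_{\Omega_0})\,y\,dz,\qquad\mu_1=(1-\vec n\cdot\nabla y)\,dS|_{\partial\Omega}.$$

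By the divergence theorem, $\mu_s(\psi)$ belongs to $\mathcal F_s$, up to a constant, for smooth $\psi$. If $\psi\ge0$, it is minimal at $\Omega_0$. By linearity, its first derivative at $u=0$ vanishes for every $\psi$.

Consider the normal variation of $\Gamma_0$ by $tw$, with $w$ smooth, and let $v$ be as in (2). The one-norm property gives

$$\|v\|_X\le C\|w\|_{H^s}, \tag{12}$$

because the second variation of a stationary functional in $\mathcal F_s$ is bounded on $H^s$. For $J=\mu_1(\psi)+\mu_0(\phi)$, with $\psi=0$ if $s=0$, expansion in $t$ gives

$$(J\circ\Phi)''(0)[v,v]=Q(w):=\int_{\Gamma_0}\psi|\nabla w|^2+\phi w^2 .$$

Let $(\psi,\phi)$ lie in a fixed finite-dimensional space and have norm at most $L\ge1$. Suppose that $Q(w)\le-\tau\|w\|_{H^s}^2$ for some $w\ne0$ and a small $\tau>0$. After normalizing $w$, Taylor's formula gives $J(\Phi(\sigma v))\le-\tau\sigma^2/2+CL\sigma^{2+\alpha}$. With $\sigma^\alpha=c\tau/L$ we arrive at

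$$\inf_\Omega J(\Omega)\le-c\,\tau^{1+2/\alpha}L^{-2/\alpha}. \tag{13}$$

By density, any $w\in H^s$ may be used here.

### 5.1. Volume functionals

Fix $z_0\in\Gamma_0$ and take $J=\mu_0(|z-z_0|^2-\ell^2)$. Since $|y|\le|z-z_0|$, every domain satisfies $J\ge-C\ell^{N+3}$. A function $w$ supported within distance $\ell/2$ of $z_0$ permits $\tau=\ell^2/2$. Letting $\ell\to0$ in (13), we get $2+4/\alpha\ge N+3$, that is, $\alpha\le4/(N+1)$.

### 5.2. Boundary functionals

Only $d\ge5$ needs a proof. We construct a functional whose second derivative just violates the Hardy inequality $\int|x|^2|\nabla w|^2\ge\frac{d^2}4\int w^2$, while its infimum over all domains remains very close to zero.

Let $\xi$ be a vector field and $f\ge0$ a function, both supported near $\Gamma_0$. Assume that $y\xi$ and $y^2f$ are Lipschitz continuous, $\xi\cdot\nabla y=0$, and $|\xi|^2\le\psi f$ with $\psi\ge0$. Since $|\xi\cdot\vec n|\le|\xi|\sqrt{2(1-\vec n\cdot\nabla y)}$, we have

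$$\mu_0(\operatorname{div}\xi)=\int_{\partial\Omega}y\,\xi\cdot\vec n\le\mu_1(\psi)+\frac12\int_{\partial\Omega}y^2f.$$

Applying the divergence theorem to $y^2f\nabla y$, we obtain

$$\mu_0\Big(\operatorname{div}\xi-f-\tfrac y2\operatorname{div}(f\nabla y)\Big)\le\mu_1\big(\psi+\tfrac12y^2f\big). \tag{14}$$

Near $z_0$ use coordinates $(x,y)$, where $x\in\mathbb R^d$, $|x|<1$, are normal coordinates of the nearest point on $\Gamma_0$. Let $\varrho^2$ be smooth, equal to $|x|^2+y^2$ in a small chart and positive elsewhere. Let $E$ be the field $\sum x_i\partial_{x_i}$ times a cutoff equal to $1$ near $z_0$. Let $\zeta$ be a cutoff in the chart that equals $1$ on $\operatorname{supp}E$. Then $\operatorname{div}E=d+O(\varrho)$ throughout $D$.

First put $b=y^2/\varrho^2$, and use (14) with $\xi=bE$, $f=\zeta b$ and $\psi=Cy^2$. We have $\operatorname{div}\xi\ge(d-2)b-C\varrho$ and $y\partial_yb\le2b$. The integrand on the left is thus at least $(d-4)b-C\varrho$, and

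$$\mu_0(b)\le C\mu_1(y^2)+C\mu_0(\varrho). \tag{15}$$

Next, for small $k>0$ define $\ell$ by $\log(1/\ell)=\frac2k\arctan\frac1k$. The Riccati equation $\theta'=k^2+\theta^2$ has a solution rising from $-1$ to $1$ on $[\log\ell,0]$. Continue it by constants. Use (14) with

$$\xi=aE,\qquad f=\zeta a^2,\qquad\psi=|E|^2,\qquad a=\tfrac d2+\theta(\log|x|).$$

In the chart, the integrand on the left is $d^2/4+\theta'-\theta^2+O(\varrho)$, uniformly in $k$. If $|x|<\ell$, then $b\ge1/2$ or $\varrho<2\ell$. So the integrand is everywhere at least

$$\tfrac{d^2}4+k^2-C\varrho-4b-2\cdot1_{\{\varrho<2\ell\}}.$$

Now use (15), the bound $\mu_0(\{\varrho<2\ell\})\le C\ell^{d+2}$, and $C\varrho\le k^3+C_2k^{-3}\varrho^2$. With constants independent of $k$, every domain satisfies

$$J_k:=\mu_1\big(|E|^2+C_1y^2\big)+\mu_0\Big(C_2k^{-3}\varrho^2+k^3-k^2-\tfrac{d^2}4\Big)\ge-C\ell^{d+2}. \tag{16}$$

These functionals lie in a three-dimensional space, with $L=Ck^{-3}$.

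Fix $0<\vartheta<1$ and let $\ell'=k^4e^{-\pi/(\vartheta k)}$. Put

$$w=|x|^{-d/2}\sin\big(\vartheta k\log(k^4/|x|)\big)\quad\text{for }\ell'\le|x|\le k^4,$$

and $w=0$ elsewhere. In the Euclidean metric, $\int|x|^2|\nabla w|^2=(d^2/4+\vartheta^2k^2)\int w^2$. The metric of $\Gamma_0$ causes relative errors $O(k^4)$. For small $k$ we obtain

$$Q(w)\le-ck^2\|w\|_2^2\le-ck^2\ell'^2\|w\|_{H^1}^2 .$$

By (13) and (16), $(k^2\ell'^2)^{1+2/\alpha}k^{6/\alpha}\le C\ell^{d+2}$. Take logarithms, multiply by $k$, and let $k\to0$. This gives $2+4/\alpha\ge\vartheta(d+2)$. Letting $\vartheta\to1$, we find $\alpha\le4/(N-1)$.

### 5.3. Lipschitz continuous second derivatives

Suppose that $\alpha=1$. Let $B_\psi$ be the second derivative of $\mu_s(\psi)$ at $u=0$, and put $\psi_\epsilon=\sqrt{\epsilon^2+y^2}$. The forms $B_{\psi_\epsilon}\pm B_y$ and $CB_1-B_{\psi_\epsilon}$ are nonnegative. For $v$ as in (12), we have $B_{\psi_\epsilon}[v,v]=\epsilon B_1[v,v]$. Hence, for every $v'\in X$,

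$$|B_y[v,v']|^2\le B_{\psi_\epsilon}[v,v]\,B_{\psi_\epsilon}[v',v']\le C\epsilon B_1[v,v]B_1[v',v'].$$

Thus $B_y[v,\cdot]=0$, and $B_y[u(t),u(t)]=O(t^4)$. Along the normal variation,

$$\mu_0(y)=\frac{t^3}3\int_{\Gamma_0}w^3+O(t^4),\qquad\mu_1(y)=\frac{t^3}2\int_{\Gamma_0}w|\nabla w|^2+O(t^4).$$

Taylor's formula and (12) now imply, for all smooth $w$,

$$\Big|\int w^3\Big|\le C\|w\|_2^3\quad(s=0),\qquad\Big|\int w|\nabla w|^2\Big|\le C\|w\|_{H^1}^3\quad(s=1).$$

A nonnegative bump of height one and shrinking width contradicts the first inequality. It contradicts the second if $d\ge3$. For $d=2$ take $w=\psi(\log|x|/\log\epsilon)$, where $\psi$ is a smooth step rising from $0$ to $1$ on $[1,2]$. Then $\int w|\nabla w|^2$ and $\|w\|_{H^1}^2$ are both comparable to $1/|\log\epsilon|$, again a contradiction. Theorem 2 is proved. ■

## 6. The Dido problem

Consider the maximization of area in the plane, with perimeter and barycentre prescribed. At the disc, the second derivative of the Lagrangian is $\int_0^{2\pi}(w'^2-w^2)$. On the tangent space of the constraints it is at least $\frac35\|w\|_{H^1}^2$ (Eppler, 2000, Lemma 6).

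In the parametrization of Theorem 1(b), the objective and the three constraints are $C^3$ on a ball of $H^1$. The constraint derivatives remain independent, and by Remark 1 the coercivity estimate is unchanged. The classical Hilbert space theory therefore applies with a single norm. The point $u=0$ is a strict local optimum, and the Lagrange–Newton method converges to it locally quadratically. The same parametrization serves every problem with smooth weights for which the disc is a regular stationary point satisfying such a coercivity condition.

REMARK 3 For volume functionals in the plane, such as the model problem of Schulz (2014), and for both classes in $\mathbb R^3$, the same reasoning gives local convergence of order $1+\alpha$ for any prescribed $\alpha<1$. By Theorem 2, however, the usual hypothesis for quadratic convergence, a Lipschitz continuous second derivative, cannot hold for the whole class in any one-norm parametrization. This does not exclude quadratic convergence for a particular problem or after discretization.
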